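# Change Point Detection in a Multi-Armed Bandit: A Short Proof and a Correction of the M-UCB Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the regret bound for Monitored UCB (M-UCB), the algorithm of Cao, Wen and Kveton for piecewise-stationary bandits. One concentration event controls false alarms, missed changes and detection delays, and on that event the detector is analyzed deterministically. The bound printed in their patent cannot be proved as it stands: a three-armed example shows that its detection-delay term is too small. The bound is proved here with that term multiplied by 8 when the exploration rate is at most 1/3. For larger rates it is trivial up to a factor of 3. The tuned $O(\sqrt{MKT\log T})$ guarantee of the conference version follows with its constants unchanged.

## Background

A recommendation system must learn which item to show while the preferences of its users occasionally shift. Stochastic bandits allow no shifts, and adversarial bandits allow one in every round. The piecewise-stationary bandit lies between the two. M-UCB [1, 2] addresses it by combining UCB1 [3], periodic forced sampling, and a sliding-window test that triggers restarts.

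The regret bound is Theorem 6.1 of the patent [1], which sketches a proof. The conference version [2] states it with the detection-delay term doubled. The argument there rests on four lemmas, for stationary regret, false alarms, successful detection and expected delay. A renewal recursion over conditional expectations joins them. Later analyses [4–7] treat other detectors and exploration schedules. They still estimate false alarms and late detections separately at each change, given that the earlier changes were detected.

Two effects complicate the delay estimate. First, the samples in the window are collected adaptively and can be biased. Second, a restart empties the window, which may not be full again at the next change. A large change can therefore inherit the long delay of an earlier small one.

## Summary

Theorem 1(i) bounds the regret using one union bound for the detector, one deterministic induction, and the usual UCB count. It needs no detection-probability lemma, no expected-delay lemma and no conditioning on earlier detections. Theorem 1(ii) adds a telescoping argument that pays for inherited delays. Theorem 2 combines the two effects above to refute the constant printed in [1]. Its proof is not needed for Theorem 1.

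Several ingredients are borrowed. Arguing deterministically about restarts on one concentration event is familiar from AdSwitch [8]; see also [9]. The UCB count is that of [3], and the telescoping is the standard potential method of amortized analysis. The optional spacing $3L/2$ below is analogous to condition (10) of [6], which excludes inherited delays. Bias from adaptive sampling is studied in [10, 11].

## Detailed Description

### Overview

The threshold $b$ is chosen so that, with probability at least $1-1/T$, the noise in every window is at most $b$. This excludes false alarms. It also forces an alarm as soon as the signal in a full window exceeds $2b$, and the assumption of [1] guarantees that much signal.

### Piecewise-Stationary Bandit

There are $K\ge2$ arms and $T$ rounds. The rewards $X_{k,t}\in[0,1]$ are independent, with means $\mu_{k,t}$. The change points are $0=\nu_0<\dots<\nu_M=T$. Segment $i$ is $(\nu_{i-1},\nu_i]$. It has length $\ell_i$, and on it $\mu_{k,t}=\mu_k^i$. Put

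$$\mu_*^i=\max_k\mu_k^i,\qquad \Delta_k^{(i)}=\mu_*^i-\mu_k^i,\qquad \delta_k^{(i)}=|\mu_k^{i+1}-\mu_k^i|,\qquad \delta^{(i)}=\max_k\delta_k^{(i)}.$$

If arm $A_t$ is played in round $t$, the regret is $\mathcal R(T)=\mathbb E\sum_t(\max_k\mu_{k,t}-\mu_{A_t,t})$.

The *noise* of round $t$ is $\eta_t=X_{A_t,t}-\mu_{A_t,t}$. Suppose that each coefficient $a_t\in\{-1,0,1\}$ is determined before the reward of round $t$ is seen, and that at most $n$ coefficients are nonzero. The Azuma–Hoeffding inequality gives

$$\mathbb P\Big(\Big|\sum_t a_t\eta_t\Big|\ge y\Big)\le2e^{-2y^2/n}.\tag{1}$$

Indeed, $\exp(\lambda\sum a_t\eta_t-\lambda^2\sum|a_t|/8)$ is a supermartingale by Hoeffding's lemma, and one takes $\lambda=\pm4y/n$.

### Sequential Change Point Detection

Let $w=2h$ be the window length. The *contrast* of $w$ numbers is the sum of the last $h$ minus the sum of the first $h$. The detector raises an *alarm* when the contrast of its $w$ observations exceeds $b$ in absolute value.

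### M-UCB Algorithm

Let $\gamma\in(0,1]$ and $P=\lfloor K/\gamma\rfloor$. Write $\tau_i$ for the time of the $i$-th alarm, with $\tau_0=0$. *Epoch* $i$ begins after $\tau_{i-1}$ and ends at the next alarm or at $T$. Its round $t$ has *age* $s=t-\tau_{i-1}$. Let $n_k$ and $\hat\mu_k$ be the number and the average of the samples of arm $k$ stored so far in the epoch.

1. If $s\equiv k\pmod P$ with $1\le k\le K$, the round is *forced* and arm $k$ is played.
2. Otherwise it is a *UCB round*, and an arm maximizing $\mathrm{UCB}_k=\hat\mu_k+\sqrt{2\log s/n_k}$ is played.
3. If the played arm now has at least $w$ stored samples, the detector is applied to the last $w$. An alarm discards the samples of all arms.

Any $P$ consecutive rounds of an epoch contain exactly one forced pull of each arm.

### Regret Bound

Throughout, $b=\sqrt{w\log(2KT^2)/2}$ and $L=w\lceil K/\gamma\rceil\ge wP$.

**Assumption 1.** (a) $\ell_i>L$ for $1\le i\le M$. (b) $\delta^{(i)}\ge2\sqrt{\log(2KT^2)/w}+2\sqrt{\log(2T)/w}$ for $1\le i<M$.

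This is Assumption 6.1 of [1], read as in [2]; see Remark 1. The additional restriction on $M$ made there is not needed. Define

$$\mathcal B(\kappa)=\underbrace{\sum_{i=1}^M\tilde C_i}_{(a)}+\underbrace{\gamma T}_{(b)}+\underbrace{\kappa\frac K\gamma\sum_{i=1}^{M-1}\min\Big(\frac w2,\Big\lceil\frac b{\delta^{(i)}}\Big\rceil+3\sqrt w\Big)}_{(c)}+\underbrace{3M}_{(d)},$$

$$\tilde C_i=8\sum_{k:\Delta_k^{(i)}>0}\frac{\log T}{\Delta_k^{(i)}}+\Big(1+\frac{\pi^2}3+K\Big)\sum_k\Delta_k^{(i)}.$$

The patent asserts $\mathcal R(T)\le\mathcal B(1)$, and [2] asserts $\mathcal R(T)\le\mathcal B(2)$. Put $\bar d_0=0$ and

$$d_i=\Big\lfloor\frac{2b}{\delta^{(i)}}\Big\rfloor+1,\qquad \bar d_i=\begin{cases}d_i&\text{if }\ell_i\ge3L/2,\\ \max(d_i,\bar d_{i-1})&\text{otherwise.}\end{cases}$$

Since $K\le T$, we have $\log(2KT^2)\le3\log(2T)$. Assumption 1(b) then gives $h\delta^{(i)}\ge(\sqrt2+\sqrt{2/3})\,b>2b$. Hence $d_i\le\bar d_i\le h$.

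**Theorem 1.** *Under Assumption 1,*

$$\mathcal R(T)\le\sum_{i=1}^M\tilde C_i+\gamma T+\frac K\gamma\sum_{i=1}^{M-1}c_i+3M$$

*holds (i) with $c_i=\bar d_i$, and (ii) if $\gamma\le1/3$, with $c_i=\min\big(\bar d_i,\max(d_i,8b)\big)$.*

The next statement follows by substitution.

**Corollary 1.** *Suppose Assumption 1 holds.*

1. *If $\gamma\le1/3$, then $\mathcal R(T)\le\mathcal B(8)$. Otherwise $\mathcal R(T)\le T<3\gamma T$.*
2. *$\mathcal R(T)\le\mathcal B(2)$ if all segments have length at least $3L/2$, or if the $\delta^{(i)}$ are nonincreasing, or if $\gamma\le1/3$ and all $\delta^{(i)}\le1/4$.*
3. *$\mathcal R(T)\le\mathcal B(1)$ if every minimum in term (c) equals $w/2$.*
4. *Let $M\ge2$, $0<\delta\le\min_i\delta^{(i)}$, $m=\min(w/2,\lceil b/\delta\rceil+3\sqrt w)$ and $\gamma=\sqrt{(M-1)Km/(2T)}$. Then $\bar d_i\le2m$, and so*
$$\mathcal R(T)\le\sum_i\tilde C_i+4\sqrt{(M-1)KTm}+3M.$$

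Item 4 is Corollary 1 of [2], and it uses only part (i) of the theorem.

**Theorem 2.** *There are instances with $K=M=3$ that satisfy Assumption 1 and have $\mathcal R(T)>\mathcal B(1)$. In these instances $M<\lfloor T/L\rfloor$, and a single arm meets the threshold of Assumption 1(b) at both changes.*

These instances also satisfy Assumption 6.1 of [1] exactly as printed.

**Remark 1.** The text of [1] shows $L=\lceil K/\gamma\rceil$, but its discussion uses the spacing $wK/\gamma$. It also leaves the first segment unconstrained. Both points are amended in [2], and an amendment is necessary.

To see this, take $K=2$, $K/\gamma=w$ and $T=4L$. Let arm 1 always pay $3/4$, and let arm 2 pay $0$ until $L/2$ and $1$ afterwards. Arm 2 receives only $O(\log w)$ UCB pulls before its window fills. The regret is therefore of order $w^2$, while $\mathcal B(\kappa)=O(w^{3/2}\sqrt{\log w})$ for every fixed $\kappa$.

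### Proof of the Regret Bound

Number the pulls of each arm from round 1, ignoring restarts. Let $G$ be the event that, for every arm, the noise of any $w$ consecutive pulls has contrast at most $b$ in absolute value. By (1),

$$\mathbb P(G^c)\le KT\cdot2e^{-2b^2/w}=1/T.$$

The triangle inequality gives two facts on $G$.

- **(N)** A window drawn from a single segment raises no alarm.
- **(D)** Suppose a window of arm $k$ holds $w-m$ samples from segment $i$, followed by $m\le h$ samples from segment $i+1$. If $m\delta_k^{(i)}>2b$, it raises an alarm.

Write $D_i=\tau_i-\nu_i$ for the $i$-th delay, so that $D_0=0$.

**Lemma 1.** *On $G$ there are exactly $M-1$ alarms. For $1\le i<M$,*

$$0<D_i\le\max(d_iP,D_{i-1})\qquad\text{and}\qquad D_i\le\bar d_iP\le hP.$$

*Proof.* Assume inductively that $0\le D_{i-1}\le\bar d_{i-1}P$. By (N), epoch $i$ has no alarm up to $\nu_i$. For $i=M$ this finishes the proof.

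For $i<M$, let

$$D=\max(d_iP,\;D_{i-1}+wP-\ell_i).$$

The second entry is less than $D_{i-1}$, and it is at most $0$ if $\ell_i\ge3L/2$. It therefore suffices to prove $D_i\le D$. Note that $D\le hP<\ell_{i+1}$.

Suppose epoch $i$ has no alarm up to $\nu_i+D$, and take $k$ with $\delta_k^{(i)}=\delta^{(i)}$. Since $\nu_i-\tau_{i-1}>hP$, this arm has $n\ge h$ stored samples at time $\nu_i$. Thus $m=\max(d_i,w-n)\le h$.

By time $\nu_i+D$, the arm has been pulled at least $d_i$ times after $\nu_i$ and at least $w$ times after $\tau_{i-1}$. Its $m$-th pull after $\nu_i$ has therefore occurred. At that pull the window is full, and (D) gives an alarm, a contradiction. ∎

**Proof of Theorem 1(i).** The event $G^c$ contributes at most $1$ to the regret. On $G$ the rounds fall into three classes.

*Forced rounds.* Let $g_i=\sum_k\Delta_k^{(i)}$. Segment $i$ meets at most two epochs, so its forced rounds cost at most $(\ell_i/P+2)g_i$. Also

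$$g_i\le K-1\le K-\gamma<\gamma P.\tag{2}$$

*UCB rounds in $(\tau_{i-1},\nu_i]$.* Call $(i,k,s)$ *bad* if, for some $1\le n<s$, the first $n$ pulls of arm $k$ after $\tau_{i-1}$ have total noise at least $\sqrt{2n\log s}$ in absolute value. By (1), this has probability at most $2s^{-3}$. If $(i,k,s)$ is not bad, then in a UCB round of age $s$ in epoch $i$,

$$\bar\mu_k\le\mathrm{UCB}_k\le\bar\mu_k+2\sqrt{2\log T/n_k},\tag{3}$$

where $\bar\mu_k$ averages the true means of the stored samples. Up to $\nu_i$ we have $\bar\mu_k=\mu_k^i$.

Fix an optimal arm $k_*$. If a suboptimal arm $k$ is chosen while (3) holds for $k$ and $k_*$, then $n_k\le8\log T/(\Delta_k^{(i)})^2$. This happens at most $8\log T/(\Delta_k^{(i)})^2$ times. The expected number of ages that are bad for $k$ or $k_*$ is at most $4\sum_{s\ge2}s^{-3}<1$. So these rounds, together with the term $2g_i$ above, contribute at most $\tilde C_i$.

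*UCB rounds in $(\nu_i,\tau_i]$.* Let $Q_i$ be their total regret. Adding the three classes gives

$$\mathcal R(T)\le1+\sum_{i=1}^M\Big(\tilde C_i+\frac{\ell_ig_i}P\Big)+\mathbb E\Big[\mathbf 1_G\sum_{i=1}^{M-1}Q_i\Big].\tag{4}$$

Now $\ell_ig_i/P\le\gamma\ell_i$ by (2), and $Q_i\le D_i\le\bar d_iK/\gamma$ by Lemma 1. ∎

For part (ii), the point is that during a delay the algorithm keeps earning nearly the *old* best mean. Let $\mathcal U_i$ be the set of UCB rounds in $(\nu_i,\tau_i]$, and let $U_i=|\mathcal U_i|$. On $G$ we have $U_i\le h(P-K)$. Let $H_i$ be the event that no $(i,k,s)$ with $s>hP/2$ is bad.

**Lemma 2.** *If $\gamma\le1/3$, then on $G\cap H_i$,*

$$\sum_{t\in\mathcal U_i}(\mu_*^i-\mu_{A_t,t})\le8b(P-K)+h(K-g_i).$$

*Proof.* Put $\varepsilon=b/h\ge\sqrt{2\log T/h}$. Forced rounds come first in each period, and $P\ge3K$. Hence epoch $i$ has at least $h(P-K)/2\ge hK$ UCB rounds with age in $(hP/2,hP]$, all before $\nu_i$.

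Some arm $r$ receives at least $h$ of these rounds. At the last of them $n_r\ge h$, so (3) gives $\mu_r^i\ge\mu_*^i-2\varepsilon$. Counting its forced pulls, arm $r$ has at least $w$ samples at time $\nu_i$.

Let $t\in\mathcal U_i$ and $k=A_t$. Suppose $r$ has $m$ stored samples from segment $i+1$. They have raised no alarm, so (D) gives $\min(m,h)\delta_r^{(i)}\le2b$. Since $m/n_r\le\min(m,h)/h$, we get $\bar\mu_r\ge\mu_r^i-2\varepsilon$. As $n_k\ge h$, (3) yields

$$\max(\mu_k^i,\mu_k^{i+1})\ge\bar\mu_k\ge\mathrm{UCB}_k-2\varepsilon\ge\mathrm{UCB}_r-2\varepsilon\ge\mu_*^i-6\varepsilon.$$

Therefore $\mu_*^i-\mu_k^{i+1}\le6\varepsilon+(\mu_k^i-\mu_k^{i+1})_+$.

The last term is always at most $1-\Delta_k^{(i)}$. If it exceeds $2\varepsilon$, then by (D) arm $k$ is pulled at most $h$ times in $(\nu_i,\tau_i]$. Summing over $t$ gives at most $8\varepsilon U_i+h\sum_k(1-\Delta_k^{(i)})$, which proves the lemma. ∎

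**Proof of Theorem 1(ii).** On $G$, let $\Phi_0=0$ and $\Phi_i=U_i(1-\mu_*^{i+1})\ge0$. Put $Z_i=Q_i+\Phi_i-\Phi_{i-1}$. Then $\sum_iQ_i\le\sum_iZ_i$, and

$$Z_i=\sum_{t\in\mathcal U_i}(1-\mu_{A_t,t})-U_{i-1}(1-\mu_*^i)\le D_i\le\bar d_iP.$$

If $D_i\le d_iP$, then $Z_i\le d_iP$.

Otherwise $D_i\le D_{i-1}$ by Lemma 1. Two intervals of equal length, each inside an epoch, have numbers of forced rounds that differ by at most $K$. Hence $U_i\le U_{i-1}+K$. On $H_i$, Lemma 2 and $b\ge1$ now give

$$Z_i\le K+\sum_{t\in\mathcal U_i}(\mu_*^i-\mu_{A_t,t})\le8bP+h(K-g_i).$$

In both cases $Z_i\le c_iP+h(K-g_i)$ on $G\cap H_i$. The event $G\setminus H_i$ contributes at most

$$hP\cdot2K\sum_{s>hP/2}s^{-3}\le\frac{9K}{hP}\le3.$$

Finally, $K-g_i\ge1\ge2\gamma$, so (2) gives

$$\gamma\ell_i-\frac{\ell_ig_i}P\ge w(K-\gamma-g_i)\ge h(K-g_i).$$

The terms $h(K-g_i)$ thus fit into the unused part of $\gamma T$. Substituting in (4) completes the proof. ∎

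### Counterexample to the Printed Constant

This section proves Theorem 2. UCB tends to leave an arm just after a run of low rewards, and this bias slows the detection of a small increase. A second change then inherits the excess delay and turns nearly all of it into regret.

Let $x$ be a large even integer. The symbols $\lesssim$, $\gtrsim$ and $\tilde O$ hide constants and powers of $\log x$. Set

$$p=x^{-2},\qquad\theta=x^{-30},\qquad P=x^{100},\qquad\gamma=3/P,\qquad T=2x^{11}P.$$

Arm 2 is Bernoulli, and arms 1 and 3 are deterministic. Their means are as follows.

| Segment | Arm 1 | Arm 2 | Arm 3 |
|---|---|---|---|
| 1 | $p+\theta$ | $p$ | $p^2$ |
| 2 | $p+\theta+p^3$ | $2p$ | $0$ |
| 3 | $p+\theta+p^3$ | $2p$ | $1$ |

Draw $\nu_1$ uniformly from the integers in $(x^{11}P+P/4,\;x^{11}P+P/2]$, and put $\nu_2=\nu_1+wP+1$. The window length is fixed in Step 2. Since $\mathcal B(1)$ does not depend on $\nu_1$, it suffices to show that the regret averaged over $\nu_1$ exceeds it.

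**Step 1: the last samples of arm 2 are low.** Consider an auxiliary run, independent of $\nu_1$, in which segment 1 lasts for all $T$ rounds and the detector is off. Let $y_1,y_2,\dots$ be the i.i.d. rewards of successive pulls of arm 2, and let $S_n=\sum_{j\le n}(y_j-p)$. Put $q=\lceil\log^2x\rceil$. Let $B$ be the event that the following hold.

- **(B1)** $|S_n|\le\sqrt{n\log P}$ for all $n\le T$.
- **(B2)** $|S_{n+m}-S_n|\le\sqrt{pm}\,\log x$ for all $n\le T$ and $x^{10}\le m\le x^{12}$.
- **(B3)** Among any $q$ adjacent blocks of $x^{10}$ indices in $[1,T]$, some block has $\sum(y_j-p)\le-x^4/2$.
- **(B4)** Round $\nu_1+1$, which is a UCB round, plays arm 1.

By Hoeffding's inequality, (B1) fails with probability at most $2T/P^2$. By Chernoff's inequality, (B2) fails with probability at most $2T^2e^{-\log^2x/3}$. By the central limit theorem, each block in (B3) qualifies with probability at least $1/4$. So (B3) fails with probability at most $T(3/4)^q$.

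The index of arm 1 is always at least $p+\theta$. Under (B1), this gives $n_2\lesssim x^{60}$ and $n_3\lesssim x^{11}$ throughout the run. Thus only $\tilde O(x^{60})$ of the $P/4$ choices of $\nu_1$ violate (B4), and $\mathbb P(B^c)\lesssim x^{-40}$.

Work on $B$. Some UCB round $t\in(P/2,P)$ plays arm 1, and in that round

$$p+\big(\sqrt{2\log t}-\sqrt{\log P}\big)/\sqrt{n_2}\le\mathrm{UCB}_2\le\mathrm{UCB}_1\le p+2\theta.$$

Hence $n_2\ge x^{60}$ from round $P$ on.

Write $n_k(t)$ for the count before round $t$. Put $t_2=\nu_1+1$, $t_1=t_2-P$, $n^*=n_2(t_2)$ and $V_m=S_{n^*-m}-S_{n^*}$. We claim that

$$V_m\ge-2\qquad(0\le m\le x^{12}).\tag{5}$$

Define

$$F(n,t)=S_n-n\theta+\sqrt{2\log t}\,\Big(\sqrt n-n/\sqrt{n_1(t)}\Big).$$

For $n=n_2(t)$ this equals $n(\mathrm{UCB}_2-\mathrm{UCB}_1)$. The bracket is nondecreasing in $t$. For $t\ge P$ and $n\le n^*$, it is also increasing in $n$ and at least $\sqrt n/2$. In this range it follows that:

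- **(F1)** $F(n+1,t)-F(n,t)\ge y_{n+1}-p-\theta\ge-1$.
- **(F2)** $F(n,t)\ge0$ if pull $n+1$ of arm 2 was made in a UCB round before $t$.

Apply (F2) to the last UCB pull of arm 2 before $t_1$. At most $x^{11}+1$ forced pulls follow it, so (F1) gives $F(n_2(t_1),t_1)\ge-x^{11}-2$. Changing the second argument from $t_1$ to $t_2$ adds at least

$$\big(\sqrt{2\log t_2}-\sqrt{2\log t_1}\big)\,x^{30}/2\gtrsim x^{19}.$$

But $F(n^*,t_2)\le0$ by (B4). By (F1), arm 2 is therefore pulled at least $x^{18}$ times in $[t_1,t_2)$.

Only one of these pulls is forced. So (F1) and (F2) give $F(n^*-m,t_2)\ge-1$ for $1\le m\le x^{12}$. Summing (F1) yields $0\ge F(n^*,t_2)\ge-1-V_m-m\theta$, which proves (5).

**Step 2: choice of the window.** Let $\rho(m)=\mathbb E[V_m\mathbf 1_B]$. By (B3) and (5), we have $\sum_{j=1}^qV_{jx^{10}}\ge x^4/2-2q$ on $B$. Thus $\rho(jx^{10})\gtrsim x^4$ for some $j\le q$.

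Let $h$ maximize $\rho(m)m^{-3/4}$ over the integers in $[x^{10},x^{12}]$. The maximum is $\gtrsim x^{-7/2}$, so $\rho(h)\gtrsim x^4$. By (B2), $\rho(h)\lesssim\sqrt h/x$, which forces $h\lesssim x^{10}$. In particular $2h$ lies in the range of maximization, and

$$2\rho(h)-\rho(2h)\ge(2-2^{3/4})\rho(h)\gtrsim x^4.\tag{6}$$

Take $w=2h$. Then $x^5\le b\lesssim x^5$ and $d_2\le d_1\lesssim x^7$. The threshold in Assumption 1(b) is $\tilde O(x^{-5})$, and both changes of arm 3 exceed it. All segments are longer than $L=wP$, and $T/L\to\infty$. The hypotheses in Theorem 2 therefore hold.

**Step 3: the first alarm is late.** Give the real run the same rewards as the auxiliary run up to $\nu_1$. On $G$, the two runs choose the same arms through round $\nu_1+1$.

Let $E$ be the event that $B$ and $G$ hold and that, for every $m$, any $m$ consecutive pulls of arm 2 in the real run have total noise at most $\sqrt{2m\log T}$ in absolute value. By (1) and Step 1, $\mathbb P(E^c)\lesssim x^{-40}$. Work on $E$.

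We show by induction that every UCB round in $(\nu_1,\tau_1]$ plays arm 1. The index of arm 3 stays below $p$, so only arm 2 competes. By (B4), the first such round plays arm 1.

Each pull of arm 1 raises $\hat\mu_1$ by at least $p^3/(4T)$. Meanwhile the bonus of arm 1 falls by at most $\tilde O(T^{-3/2})$, and that of arm 2 rises by at most $\tilde O(x^{-30}/T)$. So $\mathrm{UCB}_1-\mathrm{UCB}_2$ grows by at least $p^3/(5T)$ per round. The at least $P/2$ UCB rounds before each group of forced rounds thus add $\gtrsim x^{-17}$. The group itself removes at most $\tilde O(x^{-60})$, because $n_2\ge x^{60}$. This completes the induction.

By Lemma 1, $D_1\le d_1P$. During this delay the contrasts of arms 1 and 3 are at most $hp^3$ and $d_1p^2$ in absolute value, and both are below $b$. The alarm therefore comes from arm 2, at its $N$-th pull after $\nu_1$, where

$$N\le d_1,\qquad D_1\ge(N-1)P.$$

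Let $W_m$ be the noise contrast of the window of arm 2 after $m$ new pulls. Then $W_0=V_{2h}-2V_h$. The difference $W_N-W_0$ combines three blocks of $N$ noise terms with weights $1,-2,1$, so it is $\tilde O(x^{7/2})$.

Since $|W_N|\le b$, the alarm requires $Np+W_N>b$. Thus

$$Np\ge b+2V_h-V_{2h}-\tilde O(x^{7/2}).$$

Taking expectations and using (6), we obtain for large $x$

$$\mathbb E[N\mathbf 1_E]\ge b/p+x^{11/2}.\tag{7}$$

**Step 4: the second change inherits the delay.** Arms 1 and 2 do not change after $\tau_1$. On $G$, only arm 3 can raise the second alarm, and it needs $w$ samples to do so.

Since $\mathrm{UCB}_1\ge p$, arm 3 receives only $u\lesssim x^4$ UCB pulls in $(\tau_1,\nu_2]$. It receives none in $(\nu_2,\tau_2]$. Indeed, it already stores at least $h$ zeros, and $D_2\le d_1P$ by Lemma 1. As long as it receives only forced pulls, its index is at most

$$d_1/h+\sqrt{2\log T/h}\lesssim x^{-3},$$

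which is below $p$.

Consequently $\tau_2\ge\tau_1+(w-u-1)P$, and so $D_2\ge(N-u-3)P$. All but at most $d_1$ rounds of this delay cost at least $1-2p$ each. Since $pN\lesssim x^5$, (7) shows that the averaged regret is at least

$$P\big(b/p+x^{11/2}-\tilde O(x^5)\big).$$

On the other hand, $\delta^{(1)}=p$ and $\delta^{(2)}=1$, and terms (a), (b) and (d) total $\tilde O(x^{30})$. Hence

$$\mathcal B(1)\le P\big(b/p+\tilde O(x^5)\big).$$

For large $x$, some value of $\nu_1$ therefore gives $\mathcal R(T)>\mathcal B(1)$. ∎

## Conclusion

The event that rules out false alarms for M-UCB also guarantees timely detection, which reduces the analysis of the detector to Lemma 1. Theorem 6.1 of [1] is false with its printed constant. For $\gamma\le1/3$ it holds once term (c) is multiplied by 8, with the other terms unchanged. The factor 2 stated in [2] is established here only in the cases listed in Corollary 1. Whether it suffices under Assumption 1 alone is not settled by this note.

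## References Cited

1. Y. Cao, Z. Wen, B. Kveton. *Change Point Detection in a Multi-Armed Bandit Recommendation System.* US Patent 10,878,451 B2, 2020.
2. Y. Cao, Z. Wen, B. Kveton, Y. Xie. Nearly optimal adaptive procedure with change detection for piecewise-stationary bandit. AISTATS, 2019. arXiv:1802.03692.
3. P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47, 2002.
4. L. Besson, E. Kaufmann, O.-A. Maillard, J. Seznec. Efficient change-point detection for tackling piecewise-stationary bandits. *JMLR* 23, 2022. arXiv:1902.01575.
5. K.-T. Li, P.-C. Hsieh, Y.-C. Huang. Diminishing exploration: a minimalist approach to piecewise stationary multi-armed bandits. arXiv:2410.05734.
6. Y.-H. Huang, A. Gerogiannis, S. Bose, V. V. Veeravalli. Detection augmented bandit procedures for piecewise stationary MABs: a modular approach. arXiv:2501.01291.
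7. A. Gerogiannis, Y.-H. Huang, S. Bose, V. V. Veeravalli. Detection augmented learning in non-stationary bandit environments. arXiv:2610.25782.
8. P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
9. O. Levy, N. Touitou, A. Rosenberg. Nonstationary multi-armed bandits with heterogeneous arm classes. arXiv:2611.37460.
10. X. Nie, X. Tian, J. Taylor, J. Zou. Why adaptively collected data have negative bias and how to correct for it. arXiv:1708.01977.
11. J. Shin, A. Ramdas, A. Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? arXiv:1905.11397.
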